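# INTEGRAL MATCHING GUARANTEES: A TANGENT LINE APPROACH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Integral matching fits an Ordinary Differential Equation (ODE) to data by minimizing a collocation residual $L_2$ in place of the trajectory error $L_1$. The main theorem of *ODE Parameter Identification: An Integral Matching Approach* gives two bounds on $L_1$, one at a zero of $L_2$ and one at an arbitrary iterate. It concerns a Lipschitz vector field and full, noiseless observations on one subinterval of length $h$ with $K$ collocation nodes. We derive both bounds, with explicit constants, from a short comparison with Euler's tangent line. At an arbitrary iterate, the constants do not depend on $h$. At a zero of $L_2$, one constant does, and we prove that this is unavoidable. Read as a rate $L_1=O(h^{4K-2})$, that bound is false for every $K\ge2$, and for $K\ge3$ it fails even for linear systems. Under uniform bounds on the model and the trajectory, the optimal rates are $h^4$ for Lipschitz fields and $h^{2K+2}$ for smooth fields.

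## 1 INTRODUCTION

Fitting an ODE by least squares requires a numerical solution at each step of the optimization. The manuscript *ODE Parameter Identification: An Integral Matching Approach*, cited below as [IM], avoids this cost by evaluating the vector field on the data alone. Its Theorem 3.1 relates the resulting loss to the original one. This paper gives a simpler proof of that theorem and determines how its constants depend on the length of the subinterval.

### 1.1 PROBLEM STATEMENT

Translate time so that the subinterval is $[0,h]$. Fix $K\ge1$ and nodes $0=\tau_0<\tau_1<\dots<\tau_K\le1$, and set $t_i=h\tau_i$. The nodes are arbitrary, so the Legendre-Gauss-Radau nodes of [IM] are included. The data are exact samples $x_i=x^\circ(t_i)\in\mathbb R^n$ of a trajectory $x^\circ$. Norms are Euclidean.

Given parameters $\Theta$, write $f=f(\cdot,\Theta)$, and assume that $f$ is Lipschitz on $\mathbb R^n$ with constant $L_f>0$. (If $f$ is constant, the two losses below coincide.) Let $\hat x$ solve $\dot{\hat x}=f(\hat x)$ with $\hat x(0)=x_0$. Let $\ell_1,\dots,\ell_K$ be the Lagrange polynomials of degree $K-1$ for $\tau_1,\dots,\tau_K$, and put

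$$A_{ij}=\int_0^{\tau_i}\ell_j(\tau)\,d\tau,\qquad u_i=x_0+h\sum_{j=1}^K A_{ij}f(x_j).$$

The trajectory loss and the integral matching loss are

$$L_1=\sum_{i=1}^K\|x_i-\hat x(t_i)\|^2,\qquad L_2=\sum_{i=1}^K\|x_i-u_i\|^2 .$$

Theorem 3.1 of [IM] makes two assertions, numbered (7) and (8) there.

i) If $L_2=0$, then

$$L_1\le K(Ch^{2K-1})^2+K(L_fh\,C_Kh^{2K-1})^2. \tag{1}$$

ii) If $L_2=\delta h^2$, there exist $L_g>0$ and $C>0$ such that

$$L_1\le K(Ch^{2K-1})^2+L_2+K\big(L_fDhe^{L_fh}\big)^2,\qquad D=\frac{\sqrt\delta+Ch^{2K-2}}{\tau_K}+L_g\tau_Kh. \tag{2}$$

**Note:** The statement in [IM] does not say what the constants may depend on. Much of its content lies in that dependence, so we give every constant explicitly.

### 1.2 CONTRIBUTIONS

In the setting above, we obtain the following.

1. **A short proof:** Both assertions follow from a single two-sided estimate, $|\sqrt{L_1}-\sqrt{L_2}|\le\sqrt K L_fBh^2e^{L_fh}$, where $B$ does not depend on $h$. It holds for every $h$, $K$ and $\Theta$. It gives (2) with constants independent of $h$ and $\delta$, and (1) with $C_K$ of order $h^{2-2K}$ as $h\to0$.

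2. **Optimal dependence on $h$:** We do not prove (1) with constants independent of $h$ when $K\ge2$, because that statement is false. If $C$ stays bounded, the order $h^{2-2K}$ of our $C_K$ is the best possible under the hypotheses of the theorem.

3. **Smooth dynamics:** For $C^K$ models and trajectories with uniformly bounded derivatives, $L_2=0$ gives the classical rate $L_1=O(h^{2K+2})$, and a linear system attains it. In this class, (1) holds with constants independent of $h$ exactly when $K\le2$.

**Plan:** Section 2 reviews related work. Section 3 contains the whole proof of the theorem. Section 4 gives the counterexamples, and Section 5 gives two refinements.

## 2 BACKGROUND AND RELATED WORK

**Surrogate methods** go back at least to the gradient matching of Varah (1982). Integral versions are studied by Dattner and Klaassen (2015) and Mikkelsen and Hansen (2017). The collocation-based method considered here also appears in Rossi and Bertsimas (2023).

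**Residual estimates** bound the trajectory error by the defect of an approximate solution, through Grönwall's inequality; see Hairer et al. (1993, Section I.10). Farenga and Manzoni (2026) and Mukherjee et al. (2026) apply such estimates to learned dynamics and neural solvers.

The only earlier argument we know for (1) and (2) is that of [IM], which is of this type. It interpolates the data, invokes the truncation error of collocation, converts a bound on the integral of the interpolant's defect into a pointwise bound, and applies Grönwall's inequality. Two of its steps do not hold as written. Its equation (10) assigns the endpoint order of Radau collocation to every node, and its inequality (11) omits the cross term in a difference of squares.

**Comparison with Euler's method** is the textbook way to show that a Runge-Kutta scheme is consistent; see Hairer et al. (1993, Chapter II). We borrow this idea, and observe that it suffices for the whole theorem. The proof needs no interpolant of the data, no regularity of its defect, and no convergence theorem for collocation.

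### 2.1 COLLOCATION METHODS

The matrix $A$ is the Runge-Kutta matrix of the collocation method. If $p$ is a polynomial of degree at most $K$, then $\dot p(h\tau)=\sum_j\ell_j(\tau)\dot p(t_j)$, so

$$p(t_i)=p(0)+h\sum_{j}A_{ij}\,\dot p(t_j). \tag{3}$$

In [IM], the loss is written $\|\tilde{\mathbf D}^{-1}\mathbf F-\mathbf X\|^2$. Here $\mathbf X=(x_0,\dots,x_K)$ and $\mathbf F=(x_0,hf(x_1),\dots,hf(x_K))$, and $\tilde{\mathbf D}$ maps the nodal values of $p$ to $(p(0),h\dot p(t_1),\dots,h\dot p(t_K))$. Formula (3) inverts $\tilde{\mathbf D}$ and gives $\tilde{\mathbf D}^{-1}\mathbf F=(x_0,u_1,\dots,u_K)$. Hence that loss is exactly $L_2$.

For smooth fields, Radau IIA collocation has order $2K-1$ at the end of a step, while its error inside the step is $O(h^{K+1})$; see Hairer et al. (2006, Section II.1). This classical distinction explains the counterexample in Section 4.2.

## 3 THEORETICAL GUARANTEES

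### 3.1 FOUNDATIONS OF THE PROOF

We use two facts. The first is (3) with $p(t)=t$, which reads $\sum_jA_{ij}=\tau_i$. The second is the standard form of Grönwall's inequality below.

**Lemma 3.1.** *If $y$ is a $C^1$ curve with $y(0)=x_0$, then for $t\ge0$,*

$$\|y(t)-\hat x(t)\|\le e^{L_ft}\int_0^t\|\dot y(s)-f(y(s))\|\,ds.$$

*Proof.* The function $\phi(t)=\int_0^t\|\dot y-f(\hat x)\|\,ds$ bounds $\|y(t)-\hat x(t)\|$. Hence $\dot\phi\le\|\dot y-f(y)\|+L_f\phi$. Multiply by $e^{-L_ft}$ and integrate. $\square$

Choose $S>0$ with $\|x_j-x_0\|\le Sh$ for all $j$. Such a number exists for any data. For noiseless data, a bound on the speed of $x^\circ$ over the observation horizon serves for all $h$ at once. Set

$$\alpha=\max_i\sum_j|A_{ij}|,\qquad B=\alpha S+\tfrac12\|f(x_0)\|.$$

Thus $\alpha$ depends only on the nodes, and $B$ does not depend on $h$.

### 3.2 BOUNDS AT A ZERO OF THE LOSS AND AT ANY ITERATE

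**Theorem 3.2.** *In the setting of Section 1.1, for every $h>0$ and every $\Theta$,*

$$\big|\sqrt{L_1}-\sqrt{L_2}\big|\le\sqrt K\,L_fB\,h^2e^{L_fh}. \tag{4}$$

*Moreover, for every $C\ge0$:*

*i) if $L_2=0$, then (1) holds with $C_K=Bh^{2-2K}e^{L_fh}$;*

*ii) if $L_2=\delta h^2$, then (2) holds with $L_g=B\max(1,1/L_f)/\tau_K$.*

*Proof.* We compare both $u_i$ and $\hat x(t_i)$ with the tangent line $y(t)=x_0+tf(x_0)$. Write $E=e^{L_fh}\ge1$. Since $\sum_jA_{ij}=\tau_i$,

$$\|u_i-y(t_i)\|=h\Big\|\sum_jA_{ij}\big(f(x_j)-f(x_0)\big)\Big\|\le\alpha L_fS\,h^2 .$$

Since $\|\dot y-f(y)\|=\|f(x_0)-f(y)\|\le L_f\|f(x_0)\|\,t$, Lemma 3.1 gives

$$\|\hat x(t_i)-y(t_i)\|\le\tfrac12L_f\|f(x_0)\|\,h^2E .$$

Adding, $\|u_i-\hat x(t_i)\|\le L_fBh^2E$. The triangle inequality in $\mathbb R^{nK}$ now gives (4).

i) With $L_2=0$, the square of (4) reads $L_1\le K(L_fBh^2E)^2$. This is the second term of (1).

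ii) Put $\beta=L_g\tau_K$, so that $B\le\beta$, $B\le L_f\beta$ and $\sqrt\delta+\beta h\le D$. By (4), $\sqrt{L_1}\le\sqrt\delta\,h+\sqrt KL_fBh^2E$. Squaring,

$$\begin{aligned}
L_1-L_2&\le2\sqrt K\,L_fB\sqrt\delta\,h^3E+KL_f^2B^2h^4E^2\\
&\le K(L_fhE)^2\big(2\sqrt\delta\,\beta h+\beta^2h^2\big)\le K(L_fDhE)^2.\qquad\square
\end{aligned}$$

This completes the proof of Theorem 3.1 of [IM]. The remaining sections are not needed for it.

## 4 EXAMPLES

In both examples, the data are noiseless and come from the model itself, and the data-generating trajectory does not depend on $h$. We write $x$ for the polynomial of degree at most $K$ with $x(t_i)=x_i$ for $0\le i\le K$, and $g=\dot x-f(x)$ for its defect. By (3),

$$x_i-u_i=h\sum_jA_{ij}\,g(t_j). \tag{5}$$

The matrix $A$ is invertible. Indeed, if $Aw=0$, the polynomial $\int_0^\tau\sum_jw_j\ell_j$ has degree at most $K$ and vanishes at $K+1$ nodes, so $w=0$. Therefore

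$$L_2=0\iff g(t_1)=\dots=g(t_K)=0. \tag{6}$$

### 4.1 LIPSCHITZ DYNAMICS

The first example uses the familiar device of hiding a bump between two nodes, as in Mukherjee et al. (2026).

**Proposition 4.1.** *For any nodes and any $\varepsilon>0$, there is a model with $L_f=\varepsilon$, and a trajectory of that model, with the following property. For each $h\in(0,1]$, some parameter satisfies*

$$L_2=0,\qquad L_1=K\varepsilon^2\tau_1^4h^4/16,$$

*and one may take $B=\alpha+\frac12$.*

*Proof.* For a state $(s,z)\in\mathbb R^2$ and $\theta\in[0,1]$, let

$$f((s,z),\theta)=\big(1,\ \varepsilon\max(0,\theta-|s-\theta|)\big).$$

The parameter $\theta=0$ generates $x^\circ(t)=(t,0)$. Take $\theta^*=t_1/2$. The second component of $f$ is then a tent supported on $0\le s\le t_1$, of area $\varepsilon t_1^2/4$. It vanishes at every node, so $u_i=x_i$. On the other hand, $\hat x(t_i)=(t_i,\varepsilon t_1^2/4)$ for all $i\ge1$. Finally, $S=1$ is admissible and $\|f(x_0)\|=1$. $\square$

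Thus the power $h^2$ in (4) is optimal for every $K$. Now let $K\ge2$, and suppose that $C$ stays bounded as $h\to0$. Substitute the example into (1) and (2), and divide by $K\varepsilon^2h^4$. The terms containing $C$ tend to zero, so the two inequalities force, respectively,

$$\liminf_{h\to0}h^{2K-2}C_K\ge\frac{\tau_1^2}{4},\qquad\liminf_{h\to0}L_g\ge\frac{\tau_1^2}{4\tau_K}.$$

The first condition shows that the order of $C_K$ in Theorem 3.2 cannot be improved.

The second concerns Appendix F of [IM], which takes $L_g$ to be a Lipschitz constant of $g$. Here $g$ is $\varepsilon$-Lipschitz, and $\varepsilon$ is arbitrarily small. So $L_g$ cannot in general be the least such constant, and it has to be chosen, as the statement of the theorem allows.

### 4.2 LINEAR DYNAMICS

Neither smoothness nor uniqueness of the optimum restores the rate $h^{4K-2}$.

**Proposition 4.2.** *For any nodes, there is a model that is linear in the state, and a trajectory of that model, with the following property. For each $h>0$, the loss $L_2$ has a unique zero $\Theta^*$. This zero tends to the true parameter as $h\to0$, and $L_1(\Theta^*)=c\,h^{2K+2}$ with $c>0$ independent of $h$.*

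*Proof.* For a state $(z_0,\dots,z_K,w)$ and $\Theta=(\theta_0,\dots,\theta_{K-1})$, consider

$$\dot z_0=0,\qquad\dot z_k=kz_{k-1}\quad(1\le k\le K),\qquad\dot w=z_K+\sum_{k<K}\theta_kz_k,$$

started at $(1,0,\dots,0)$. For every $\Theta$, we have $z_k=t^k$. These components are interpolated exactly and have no defect.

Generate the data with $\Theta=0$, so that $w^\circ=t^{K+1}/(K+1)$. Let $p$ be the interpolant of $w^\circ$. By (6), $L_2=0$ if and only if the monic polynomial $t^K+\sum_k\theta_kt^k-\dot p(t)$ vanishes at $t_1,\dots,t_K$, that is,

$$t^K+\sum_{k<K}\theta_kt^k=\dot p(t)+\prod_{j=1}^K(t-t_j).$$

This determines $\Theta^*$ uniquely. The right-hand side is homogeneous of degree $K$ in $(t,h)$, so $\theta_k^*$ is a constant multiple of $h^{K-k}$ and tends to $0$. Integrating the identity gives

$$\hat w(t_i)-w^\circ(t_i)=h^{K+1}\int_0^{\tau_i}\prod_{j=1}^K(\tau-\tau_j)\,d\tau .$$

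For $i=1$, the integrand has constant sign on $(0,\tau_1)$, so the integral is nonzero. $\square$

In this example $L_f$ stays bounded as $h\to0$. For $K\ge3$ we have $2K+2<4K-2$, so (1) fails for small $h$ with any fixed $C$ and $C_K$.

## 5 EXTENSIONS

### 5.1 CONSTANTS IN TERMS OF THE DEFECT

Changing the comparison curve gives a constant that is small when the interpolant nearly solves the ODE.

**Proposition 5.1.** *Let $\lambda$ be a Lipschitz constant of $g$ on $[0,t_K]$. Then Theorem 3.2 also holds with any positive*

$$B\ge(\alpha+\tfrac12)\lambda/L_f+\tfrac12\|g(0)\|.$$

*Proof.* Use $y(t)=x(t)-tg(0)$ in place of the tangent line. By (5),

$$\|u_i-y(t_i)\|=h\Big\|\sum_jA_{ij}\big(g(0)-g(t_j)\big)\Big\|\le\alpha\lambda h^2 .$$

Also, $\dot y-f(y)=g(t)-g(0)+f(x)-f(y)$ has norm at most $(\lambda+L_f\|g(0)\|)t$. Lemma 3.1 then gives $\|u_i-\hat x(t_i)\|\le L_fBh^2e^{L_fh}$. The rest of the proof is unchanged. $\square$

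### 5.2 SMOOTH DYNAMICS

The next statement is the classical interior estimate for collocation (Hairer et al., 2006, Section II.1). We include a proof for completeness.

**Proposition 5.2.** *Suppose in addition that $f$ is $C^K$, and let $N=\max_{[0,t_K]}\|(f\circ x)^{(K)}\|$. If $L_2=0$, then*

$$L_1\le K\big(Nh^{K+1}e^{L_fh}/K!\big)^2.$$

*Proof.* By (6), $g$ vanishes at $t_1,\dots,t_K$. Since $\dot x$ has degree less than $K$, we have $g^{(K)}=-(f\circ x)^{(K)}$. The Lagrange remainder formula, applied to $\langle v,g\rangle$ for each unit vector $v$, gives $\|g\|\le Nh^K/K!$ on $[0,t_K]$. Apply Lemma 3.1 with $y=x$. $\square$

Suppose that $x^\circ$ is $C^K$ on $[0,h_0]$. Suppose also that $L_f$ is bounded, and that $f$ and its derivatives up to order $K$ are bounded on bounded sets, uniformly over the parameters considered. The divided differences of $x^\circ$ of order at most $K$ are bounded, so Newton's interpolation formula bounds $x$ and its derivatives uniformly for $h\le h_0$. Hence $N$ is bounded, and $L_1=O(h^{2K+2})$ at a zero of $L_2$.

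For $K\le2$, this gives (1) on $0<h\le h_0$ with constants independent of $h$. For $K\ge3$, Proposition 4.2 rules that out.

## 6 LIMITATIONS AND FURTHER WORK

Like the theorem of [IM], these results concern one subinterval, a fully observed state and a globally Lipschitz field. They do not show that gradient descent reaches a zero of $L_2$. Estimate (4) remains valid for noisy values $x_i$, but errors of size $\eta$ can add $2\eta/h$ to $S$. Our examples concern $h\to0$ at fixed $K$, and do not address the accuracy gained by increasing $K$ at fixed $h$.

## 7 CONCLUSION

For a Lipschitz field, the integral matching prediction and the exact solution both lie within $O(h^2)$ of the same tangent line. This observation yields both bounds of [IM]. The bound at an arbitrary iterate holds with constants independent of $h$. For $K\ge2$, the bound at a zero of the loss needs a constant that depends on $h$, and the same observation gives the optimal order of that dependence.

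## REFERENCES

[IM] *ODE Parameter Identification: An Integral Matching Approach.* Anonymous manuscript.

I. Dattner and C. A. J. Klaassen (2015). Optimal rate of direct estimators in systems of ordinary differential equations linear in functions of the parameters. *Electronic Journal of Statistics* 9. arXiv:1305.4126.

N. Farenga and A. Manzoni (2026). Learning to evolve by matching velocities. arXiv:2611.00448.

E. Hairer, C. Lubich and G. Wanner (2006). *Geometric Numerical Integration*, 2nd edition. Springer.

E. Hairer, S. P. Nørsett and G. Wanner (1993). *Solving Ordinary Differential Equations I: Nonstiff Problems*, 2nd edition. Springer.

F. V. Mikkelsen and N. R. Hansen (2017). Learning large scale ordinary differential equation systems. arXiv:1710.09308.

A. Mukherjee, M. Fitzsimmons, D. C. Del Rey Fernández and J. Liu (2026). Rigorous error certification for neural PDE solvers: From empirical residuals to solution guarantees. arXiv:2603.19165.

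B. Rossi and D. Bertsimas (2023). Fast and scalable inference of dynamical systems via integral matching. *NeurIPS 2023 Workshop on AI for Science*.

J. M. Varah (1982). A spline least squares method for numerical parameter estimation in differential equations. *SIAM Journal on Scientific and Statistical Computing* 3.
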